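# Small filters prevent harmless interpolation, however they are learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that learn their features are expected to escape the limitations of fixed kernels. For convolutional kernels, one such limitation is that a small filter size makes interpolating noise harmful (Aerni et al., 2023). We show that learning the filters does not remove it. We consider two-layer convolutional networks of any width whose filters depend arbitrarily on the data, whose output layer has minimum norm given the filters, and whose weights are of the order needed to fit noise. For small filters, we determine the least risk at which such a network can interpolate noise, up to logarithmic factors. It is attained by random filters of a possibly smaller size. A risk floor independent of the sample size persists while the filter size is polynomially smaller than the number of patches. We construct ReLU networks that break the floor as soon as it is polynomially larger.

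## 1 Introduction

Lower bounds for kernel methods often fail for neural networks, because a network can adapt its representation to the data. One may hope that the same holds for the cost of interpolating noise. A wide network might learn some features that capture the signal and others that absorb the noise without affecting predictions.

Aerni, Milanta, Donhauser and Yang (2023) computed this cost for fixed convolutional kernels. With $n\asymp d^\ell$ samples in dimension $d$ and filter size $q\asymp d^\beta$, their interpolator has variance of order
$$\sigma^2q^{-\min\{\delta,1-\delta\}},\tag{1}$$
where $\delta\in(0,1)$ is the fractional part of $(\ell-1)/\beta$. This multiple descent curve never falls below $\sigma^2q^{-1/2}$, so interpolation is harmful for small filters. They observed the same trend in trained networks and left open a proof for models with feature learning.

In this paper, we ask how far any method of learning the filters can improve on (1). The method may use the inputs, the labels and even the ground truth. In particular,

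- we find the optimal rate for small filters: the peaks of the curve can be removed, but its valleys cannot be lowered (Theorem 1).
- we prove a phase transition where the filter size equals the number of patches: below it all filters obey a floor independent of $n$, and above it some filters do not (Theorem 2).

In this model, a network with small filters must therefore be kept from interpolating, no matter how well its filters are trained.

## 2 Related work

Three lines of work are closest to ours. None gives a risk lower bound that is uniform over learned filters.

**Fixed kernels.** Multiple descent and the polynomial high-dimensional regime were analyzed by Liang et al. (2020) and Ghorbani et al. (2021), and for convolutional kernels by Misiakiewicz and Mei (2022) and Aerni et al. (2023). Recent work treats spectral algorithms (Lu et al., 2026) and anisotropic inputs (Rizzi et al., 2026). In all of these, the kernel is independent of the sample and has a known spectrum. Our upper bound uses their split into low and high degrees. Our lower bounds must handle a spectrum chosen after the noise is seen.

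**Universal lower bounds.** Linear interpolators with $p$ fixed features have excess risk at least of order $\sigma^2n/p$ (Muthukumar et al., 2020; Holzmüller, 2021; Ghosh and Belkin, 2022). These bounds vanish as the width grows, whereas ours hold at every width.

**Overfitting of neural networks.** Cao et al. (2022) and Kou et al. (2023) separate benign from harmful overfitting of convolutional classifiers by the signal strength. Liang et al. (2026) bound the generalization gap of convolutional networks below the edge of stability. Haas et al. (2023) obtain benign overfitting by modifying the activation. We keep the activation fixed and ask what the filters can achieve.

## 3 Theoretical results

### 3.1 Setting

We observe $n$ independent samples with $x_i\sim\mathcal N(0,I_d)$ and $y_i=f^\star(x_i)+\epsilon_i$, where $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $x_i$. Both $f^\star\in L^2$ and $\sigma>0$ may depend on $d$. We write
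$$\mathrm{Risk}(f)=\mathbb E_x(f(x)-f^\star(x))^2,\qquad \mathrm{Train}(f)=\tfrac1n\textstyle\sum_i(f(x_i)-y_i)^2 .$$
An input consists of $P=d/q$ disjoint patches $x^{(1)},\dots,x^{(P)}\in\mathbb R^q$. Remark 1 treats overlapping patches. Throughout, $q\asymp d^\beta$ and $n\asymp d^\ell$ with $0<\beta<1$ and $\ell>1+\beta$, and we set $\nu=n/P$.

The activation $\rho$ is 1-Lipschitz with normalized Hermite coefficients $\hat\rho_k$. We consider two cases, indexed by the gap $g$ between the degrees present in $\rho$:

- $g=1$: $\hat\rho_k\ne0$ for all $k\ge1$. This mirrors the assumption behind (1). An example is $\max\{z-t,0\}$ with $t$ transcendental.
- $g=2$: $\rho$ is the ReLU, for which $\hat\rho_k\neq0$ at every even $k$.

A filter $w$ produces the features $\phi_w(x)=P^{-1/2}\big(\rho(\langle w,x^{(p)}\rangle)\big)_{p\le P}$. A *network* is a function
$$f(x)=b+\int\langle a(w),\phi_w(x)\rangle\,d\mu(w).$$
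Its *bank* $\mu$ is a probability measure on the unit sphere of $\mathbb R^q$, and its *readout* $a\in L^2(\mu;\mathbb R^P)$ has norm $\|a\|$. Finite width corresponds to a finitely supported bank. The readout is *minimal* if
$$a(w)=\textstyle\sum_i\lambda_i\phi_w(x_i)\quad\text{for some }\lambda\in\mathbb R^n .$$
Equivalently, no readout of smaller norm makes the same training predictions with the same $\mu$ and $b$. For a constant $A$, define
$$\mathcal F_A=\big\{\text{networks with a minimal readout, }\ \|a\|\le A\sigma\sqrt n,\ \ \|\lambda\|\le\sigma n^{\log n}\big\}.$$

The bank is unrestricted. The scale $\sigma\sqrt n$ is the norm that random filters need to fit the noise, and the bound on $\lambda$ only excludes superpolynomial ill-conditioning. Subject to these two bounds, the class contains the following estimators.

- Ridge or ridgeless regression on top of any learned filters.
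- Every stationary point of a ReLU network $b+\sum_j\langle o_j,\phi_{u_j}(x)\rangle$ trained with weight decay. Stationarity in $o_j$ makes the readout minimal for $\mu\propto\sum_j\|u_j\|^2\delta_{u_j/\|u_j\|}$, and $\|a\|^2=\sum_j\|u_j\|^2\sum_j\|o_j\|^2$.
- Every interpolator that minimizes $\|a\|$ over both layers. Here the two bounds are automatic when $\|y\|^2\lesssim\sigma^2n$ (Appendix C).

Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\rho$, $A$ and the scalings of $n$ and $q$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

### 3.2 Main result

Define
$$v(r)=\min_{j\ge1}\max\Big\{\frac{r^{gj}}{\nu},\frac{\nu}{r^{g(j+1)}}\Big\},\qquad V=\min_{r\in[1,q]}v(r).$$
For $g=1$, the rate (1) is $\sigma^2v(q)$, and $V$ is the running minimum of that curve at a fixed number of patches. The two terms in $v(r)$ have product $r^{-g}$. Balancing them subject to $r\le q$ gives, with $h=\log\nu/(g\log q)>1$ and $j=\lceil h-\frac12\rceil$,
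$$V=q^{-g\max\{h/(2j+1),\ j-h\}}\in\big[q^{-g/2},\,q^{-g/3}\big].$$

**Theorem 1 (Optimal rate over all filters).** *Let $\beta<1/(g+2)$.*

*(a) For every $A$ there is a $C$ such that, for every $f^\star$, w.h.p. all $f\in\mathcal F_A$ satisfy*
$$\mathrm{Train}(f)+\mathrm{Risk}(f)\ge\sigma^2V/\log^Cd .$$

*(b) Let $f^\star=0$ and let $A$ be large enough. For some $r\le q$, take the uniform bank on the unit sphere of the first $r$ coordinates. W.h.p. its minimum-norm interpolator lies in $\mathcal F_A$ and has $\mathrm{Risk}\lesssim\sigma^2V$.*

Thus the best way to reduce the cost of noise is to shrink the filter, which requires no learning. In a valley of (1), where $V\asymp q^{-1/2}$, nothing gains more than a polylogarithmic factor. At the peak $g=1$, $\ell=2$, $\beta=1/4$, the optimal rate is $q^{-5/11}$.

**Phase transition as a function of $\beta$.** Each filter has $q$ parameters but contributes $P$ features. This suggests that filters can be tuned to the noise only when $q$ exceeds $P$, that is, when $\beta>1/2$.

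**Theorem 2 (Threshold).**

*(a) Let $\beta<1/2$. For every $A$ there is a $c>0$ such that, for every $f^\star$, w.h.p. all $f\in\mathcal F_A$ with $\mathrm{Train}(f)\le c\sigma^2$ satisfy $\mathrm{Risk}(f)\ge c\sigma^2q^{-g}$.*

*(b) Let $\beta>1/2$, let $\rho$ be the ReLU, and let $f^\star=0$. For $A$ large enough, w.h.p. $\mathcal F_A$ contains an interpolator with $\mathrm{Risk}\lesssim\sigma^2n^{-2}\log^2n$.*

The proof is in Appendix D. Below the threshold, interpolation is harmful whenever samples are plentiful. For example, least squares learns a linear target with risk about $\sigma^2d/n$, which is polynomially below the floor once $\ell>1+g\beta$. Above the threshold, interpolating all the noise can cost less than estimating one parameter.

## 4 Proof of the main result

We first show that a fixed bank with spectral mass at a rank near $n$ has large risk, except with exponentially small probability. We then show that every bank able to fit noise has such mass, and that learned banks can be replaced by banks from a small family. Theorem 1(b) is proved in Appendix C.

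**Notation.** By scaling, $\sigma=1$. For a positive semidefinite operator, $\gamma_M$ denotes its $M$-th largest eigenvalue and $t_D=\sum_{M>D}\gamma_M$.

For a bank $\mu$, let $\Phi(x)\in L^2(\mu;\mathbb R^P)$ be the function $w\mapsto\phi_w(x)$. Put $\Phi_i=\Phi(x_i)$, $\mathcal R=\mathrm{span}\{\Phi_i\}$ and $\Sigma=\mathrm{Cov}\,\Phi(x)$. The minimal readouts are the elements of $\mathcal R$. The Hermite expansion gives
$$\Sigma=P^{-1}G\otimes I_P,\qquad G=\textstyle\sum_{k\ge1}\hat\rho_k^2G_k,\qquad\sum_{k\ge1}\hat\rho_k^2\le1,\tag2$$
where $G_k$ is the operator on $L^2(\mu)$ with kernel $\langle w,w'\rangle^k$. It has the same nonzero spectrum as the trace-one matrix $Q_k=\int(ww^\top)^{\otimes k}d\mu$. Write $u_k(D)=t_D(Q_k)$.

In the lower bounds, $q\le P$. Call $x$ *regular* if its $P\times q$ matrix of patches has norm at most $3\sqrt P$. This fails with probability at most $e^{-P/2}$. For regular $x$, the map $w\mapsto\phi_w(x)$ is 3-Lipschitz and is bounded on the sphere by a constant $C_0$. The event $\mathcal G$ that all training inputs are regular holds w.h.p. We also have $\mathbb E\|\Phi(x)\|^4\lesssim1$.

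### 4.1 Lower bounds for a fixed bank

Both statements concern a deterministic, finitely supported bank. They are proved in Appendix A.

**Proposition 1.** *Suppose that $M\gamma_M(\Sigma)\ge\alpha\ge1/d$. The probability that $\mathcal G$ holds and some network with this bank and a minimal readout satisfies*
$$\mathrm{Train}+\mathrm{Risk}\le c\,\alpha^4\min\{M/n,\ n/M\}$$
*is at most $2\exp(-c\alpha\min\{M,n\})$.*

**Lemma 1 (Light tails cannot fit noise).** *There are constants $\tau>0$ and $K\in2\mathbb N$ with the following property. Put $D_0=\lfloor\nu/(2K)\rfloor$ and suppose that $u_K(D_0)\le\tau$. The probability that $\mathcal G$ holds and some network with this bank has $\|a\|\le7A\sqrt n$ and $\mathrm{Train}\le\tau$ is at most $2e^{-cn}$.*

### 4.2 Proof of Theorem 1(a)

**Step 1: No bank has a wide spectral gap.** The next lemma, proved in Appendix B, is the source of the rate $V$.

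**Lemma 2.** *If $u_K(D_0)>\tau$, then $M\gamma_M(\Sigma)\ge\alpha:=c\log^{-K-1}d$ for some $M$ with $Vn\le M\lesssim n/V$.*

Together with Proposition 1 and Lemma 1, this gives the following for every fixed, finitely supported bank:
$$\Pr\big(\mathcal G,\ \exists\,b,\ a\in\mathcal R:\ \|a\|\le7A\sqrt n,\ \mathrm{Train}+\mathrm{Risk}\le c\alpha^4V\big)\le2e^{-c\alpha Vn}.\tag3$$

**Step 2: Compressing a learned bank.** Fix an $n^{-2\log n}$-net $\mathcal N$ of the sphere with $\log|\mathcal N|\lesssim q\log^2n$. Given $f\in\mathcal F_A$, move each filter to its nearest net point and keep $\lambda$ and $b$. On $\mathcal G$, the readout changes pointwise by at most $3\sqrt n\,n^{-\log n}$. Hence $f$ changes by at most $n^{-10}$, both in $L^2$ and at every training input. We may therefore assume that $\mu$ is supported on $\mathcal N$ and that $\|a\|\le2A\sqrt n$.

We now use Maurey's sampling argument (Pisier, 1981). Let $\mu'$ be the empirical measure of $m$ independent draws from $\mu$. Let $f'$ be the network with bank $\mu'$, the same readout function $a$, and the bias for which $\mathbb E_xf'=\mathbb E_xf$. *Its readout is still minimal.*

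Put $\bar\phi_w=\phi_w-\mathbb E_x\phi_w$. Then $\|\mathrm{Cov}\,\phi_w\|\le1/P$. By (F1) in Appendix A and a union bound, w.h.p. the matrix with rows $\bar\phi_w(x_i)$ has squared norm $\lesssim n/P$ for all $w\in\mathcal N$. The difference $f'-f$ is the sampling error of the mean of $\langle a(w),\bar\phi_w\rangle$. Therefore
$$\mathbb E_{\mu'}\Big[\|f'-f\|_{L^2}^2+\tfrac1n\textstyle\sum_i(f'-f)(x_i)^2\Big]\lesssim\dfrac{\|a\|^2}{Pm}\lesssim\dfrac\nu m .\tag4$$
By Markov's inequality, the readout of $f'$ has norm at most $7A\sqrt n$ with probability at least $0.9$.

**Step 3: Completing the proof.** Let $\eta^2=c'\alpha^4V$ for a small constant $c'$, and let $m=\lceil\nu/\eta^2\rceil$. If some $f\in\mathcal F_A$ has $\mathrm{Train}+\mathrm{Risk}\le\eta^2$, then by Step 2 the event in (3) occurs for one of at most $|\mathcal N|^m$ fixed banks. Since $V^2\ge q^{-g}$ and $\beta<1/(g+2)$,
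$$\frac{m\log|\mathcal N|}{\alpha Vn}\lesssim\frac{q\log^2n}{\alpha^5PV^2}\le\frac{q^{g+2}\log^2n}{\alpha^5d}\longrightarrow0 .$$
A union bound concludes the proof. ∎

**Remark 1 (Overlapping patches).** Theorem 1(a) also holds for cyclic patches with any stride $s$ dividing $q$, including the stride one of Aerni et al. We keep $P=d/q$ and normalize $\phi_w$ by $\sqrt{s/d}$. Then $\phi_w$ concatenates $q/s$ disjoint-patch feature vectors, each scaled by $\sqrt{s/q}$, so the regularity bounds and Step 2 carry over.

To replace (2), group the patches into $P$ windows of length $2q$. Let $\tilde G$ be the operator $G$ of the bank in $\mathbb R^{2q}$ formed by the $q/s$ shifts of the filters. Then $\Sigma$ has the nonzero spectrum of an average of $P$ operators on $L^2$, one per window, each with the nonzero spectrum of $\tilde G$. Disjoint windows give orthogonal ranges. Hence $t_{PD}(\Sigma)\le t_D(\tilde G)$ and $\gamma_{M\lfloor P/2\rfloor}(\Sigma)\ge\gamma_M(\tilde G)/P$. Up to constants, these are the only consequences of (2) used in Lemmas 1 and 2. Replacing $q$ by $2q$ changes $V$ by a constant factor.

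## 5 Summary and outlook

Weight sharing leaves small filters too few parameters to adapt to the noise, and their size limits the gaps in the spectrum of the learned kernel. Together these facts impose a risk floor on every choice of filters.

The exact exponent for $1/(g+2)\le\beta\le1/2$ remains open. Theorem 2(b) is an existence result for pure noise, and we do not claim that training finds such a network. Our inputs are Gaussian, whereas (1) was proved on the hypercube. Other input laws, trainable thresholds, pooling and depth are not covered.

## A Lower bounds for a fixed bank

We use the following standard facts.

**(F1)** An $N\times N'$ matrix with independent centered entries of sub-Gaussian norm at most $s$ has norm $\lesssim s(\sqrt N+\sqrt{N'}+t)$ with probability at least $1-2e^{-t^2}$. For standard Gaussian entries and $N\ge N'$, all singular values lie within $\sqrt{N'}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (see Vershynin, 2018).

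**(F2)** A standard Gaussian vector has squared distance at most $k/4$ from a fixed affine subspace of codimension at least $k$ with probability at most $e^{-k/8}$.

**(F3)** If adapted variables $Z_1,\dots,Z_N\in[0,1]$ have conditional means at least $p$, then $\sum_iZ_i\ge pN/2$ with probability at least $1-e^{-pN/8}$.

**(F4)** A polynomial $\pi$ of bounded degree $k$ in Gaussian variables satisfies $\|\pi\|_2\lesssim\|\pi\|_1$ and $\Pr(|\pi|>t\|\pi\|_2)\le Ce^{-ct^{2/k}}$ (Janson, 1997). The first inequality also holds on spheres (Beckner, 1992).

**(F5)** Consider a sum of independent positive semidefinite matrices of norm at most $R$. If they have order $N$ and the mean of the sum has spectrum in $[s,s']$, then the sum has spectrum in $[s/2,2s']$ with probability at least $1-2Ne^{-s/(8R)}$. In any dimension, if the mean has norm at most $s'$ and trace $\lesssim nR$, then the sum has norm $\lesssim s'+R\log n$ with probability at least $1-n^{-10}$ (Tropp, 2015, Theorems 5.1.1 and 7.2.1).

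**Lemma 3 (Small ball).** *Fix regular inputs and a finitely supported bank. Let $\Lambda$ be a linear map on $\mathcal R$ with at least $k\ge4$ singular values of size at least $\kappa$. Let $S\subset\mathcal R$ satisfy $\mathrm{diam}(\Lambda S)\le\Delta$. Assume that neither depends on the noise, and that*
$$\eta^2+\Delta^2/(\kappa^2k)\le ck/n .$$
*Then the probability that some network with readout in $S$ has $\mathrm{Train}\le\eta^2$ is at most $e^{-k/32}$.*

*Proof.* Let $\mathbf\Phi a=(\langle a,\Phi_i\rangle)_i$, so $\|\mathbf\Phi\|_F^2\le C_0^2n$. Fix $a_0\in S$. For $a\in S$, write $a-a_0=e+e'$, where $e$ lies in the top $k$ right singular directions of $\Lambda$ and $e'$ in their orthogonal complement within $\mathcal R$. Then $\|e\|\le\Delta/\kappa$, and $\mathbf\Phi e'$ lies in a fixed space of dimension at most $n-k$. The vector $\mathbf\Phi e$ is within $C_0\sqrt{2n/k}\,\|e\|$ of the span of the top $\lfloor k/2\rfloor$ left singular vectors of $\mathbf\Phi$. The bias adds one dimension.

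Hence $\mathrm{Train}\le\eta^2$ places $\epsilon$ within $\eta\sqrt n+C_0\sqrt{2n/k}\,\Delta/\kappa\le\sqrt k/4$ of a fixed affine subspace of codimension at least $k/4$. Apply (F2). ∎

Let $\Gamma_i$ project onto the orthogonal complement of $\Phi_1,\dots,\Phi_{i-1}$. Let $e_i=\Gamma_i\Phi_i/\|\Gamma_i\Phi_i\|$, with $e_i=0$ if the denominator vanishes. The nonzero $e_i$ are orthonormal and lie in $\mathcal R$.

**Proof of Proposition 1.** Let $\Pi$ project onto the top $M$ eigenvectors of $\Sigma$, so that $\mathbb E\Phi\Phi^\top\succeq\Sigma\succeq(\alpha/M)\Pi$. Put $N=\lceil\min\{M,n\}/2\rceil$. For $i\le N$, the ranges of $\Pi$ and $\Gamma_i$ intersect in dimension at least $M/2$. Thus
$$\mathbb E\big[\|\Pi\Gamma_i\Phi_i\|^2\mid x_1,\dots,x_{i-1}\big]\ge\frac\alpha M\,\mathrm{tr}\big((\Pi\Gamma_i\Pi)^2\big)\ge\frac\alpha2 .$$
Irregular $x_i$ contribute at most $Ce^{-P/4}\le\alpha/4$. Apply (F3) to
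$$Z_i=C_0^{-2}\|\Pi\Gamma_i\Phi_i\|^2\,\mathbf 1\{x_i\text{ regular}\}\le\|\Pi e_i\|^2 .$$
With probability at least $1-e^{-c\alpha N}$, we get $\sum_{i\le N}\|\Pi e_i\|^2\gtrsim\alpha N$.

The restriction of $\Pi$ to $\mathrm{span}\{e_1,\dots,e_N\}$ has at most $N$ singular values, all at most one. So $k\asymp\alpha N$ of them have square $\gtrsim\alpha$. Hence $\Sigma^{1/2}$ has $k$ singular values on $\mathcal R$ of size at least $\kappa\asymp\alpha/\sqrt M$. We may assume $k\ge4$, since the claim is trivial otherwise.

Apply Lemma 3 with $\Lambda=\Sigma^{1/2}$, $\Delta=2\eta$ and $S=\{a\in\mathcal R:\mathrm{Var}_x(\langle a,\Phi\rangle-f^\star)\le\eta^2\}$. Its condition holds if $\eta^2\le c\alpha^4N^2/(Mn)$, and $N^2/(Mn)\asymp\min\{M/n,n/M\}$. ∎

**Proof of Lemma 1.** First, $u_k(D)\le u_{k+1}(D)$, by the Schur product argument of Bapat and Sunder (1985). Let $W$ be the Gram matrix of the filters, so that $G_{k+1}=G_k\circ W$. For a projector $\Pi$ of rank $D$, we have $\mathrm{tr}(\Pi G_{k+1})=\mathrm{tr}((\Pi\circ W)G_k)$. Since $0\preceq\Pi\circ W\preceq I$ and $\mathrm{tr}(\Pi\circ W)=D$, this is at most $1-u_k(D)$.

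Given $\tau$, choose an even $K$ with $\sum_{k>K}\hat\rho_k^2\le\tau$. Then (2) gives
$$t_{PKD_0}(\Sigma)\le t_{KD_0}(G)\le\textstyle\sum_{1\le k\le K}\hat\rho_k^2u_k(D_0)+\tau\le2\tau .$$
Including the direction $\mathbb E\Phi$, we obtain a projector $\Pi$ of rank at most $n/2+1$ with $\mathbb E\|(I-\Pi)\Phi\|^2\le2\tau$. By Hoeffding's inequality, on $\mathcal G$ and outside an event of probability $e^{-cn}$, we have $\|\mathbf\Phi(I-\Pi)\|_F^2\le3\tau n$. All but $n/4$ singular values of this matrix are then at most $\sqrt{12\tau}$.

A network as in the statement thus places $\epsilon$ within $(7A\sqrt{12\tau}+\sqrt\tau)\sqrt n$ of an affine subspace of dimension at most $3n/4+2$ that depends only on the inputs. For small $\tau$, (F2) applies. ∎

## B The spectrum of an arbitrary bank

Macaulay (1927) bounds the growth of the exact ranks of the matrices $Q_k$. We need a version for approximate ranks. Its proof uses the quantum form of the Han–Shearer entropy argument (see Berta et al., 2023).

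**Lemma 4 (Growth of approximate rank).** *For $1\le j<k$ and $D\ge1$,*
$$u_k\big(e^k(2D)^{k/j}\big)\le u_j(D)\log q .$$

*Proof.* Let $\Pi$ project onto the top $D$ eigenvectors of $Q_j$. Let $H$ be the average of $(I-\Pi)\otimes I^{\otimes(k-j)}$ over all permutations of the $k$ tensor factors. Every $j$-factor marginal of $Q_k$ equals $Q_j$, so $\mathrm{tr}(HQ_k)=u_j(D)$. Let $E$ be spanned by the eigenvectors of $H$ with eigenvalue at most $1/\log q$. By Markov's inequality, $Q_k$ has mass at most $u_j(D)\log q$ outside $E$. It remains to bound $\dim E$, which we may assume is positive.

Let $\omega$ be the projector onto $E$ divided by $\dim E$. It is permutation invariant. Let $s(i)$ be the von Neumann entropy of its $i$-factor marginal. The $j$-factor marginal has mass $\mathrm{tr}(H\omega)\le1/\log q$ outside the range of $\Pi$. Deleting its off-diagonal blocks cannot decrease entropy, so
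$$s(j)\le\log2+\log D+\frac{\log(q^j)}{\log q}=\log(2D)+j .$$
Strong subadditivity (Lieb and Ruskai, 1973) gives $s(i+1)+s(i-1)\le2s(i)$. As $s(0)=0$, we conclude that
$$\log\dim E=s(k)\le\tfrac kj\,s(j)\le\tfrac kj\log(2D)+k .\qquad∎$$

**Proof of Lemma 2.** Let $D=\lceil V\nu\rceil-1$. For large $d$ we have $1\le D\le D_0$, so $u_0(D)=0$ and $u_K(D)>\tau$. Let $k$ be the least multiple of $g$ with $u_k(D)>\tau(2\log q)^{-(K-k)/g}$. Then $g\le k\le K$ and
$$u_{k-g}(D)\log q\le u_k(D)/2 .$$

We claim that $u_k(D')\le u_k(D)/2$ for some $D'\lesssim\nu/V$. If $k=g$, take $D'=q^g\le\nu$, for which $u_k(D')=0$. Otherwise write $k=g(j+1)$ and set $r=\min\{q,D^{1/(gj)}\}$. Lemma 4 and $u_k(q^k)=0$ give such a $D'$ with $D'\lesssim r^k$. Now $r^{gj}/\nu\le D/\nu<V$, so the definition of $V$ forces $\nu/r^k\ge V$. This proves the claim.

The eigenvalues of $Q_k$ with ranks in $(D,D']$ therefore sum to at least $u_k(D)/2$. By comparison with the harmonic series, one of these ranks $M'$ satisfies $M'\gamma_{M'}(Q_k)\gtrsim\log^{-K-1}d$. Since $G\succeq\hat\rho_k^2G_k$ and $\hat\rho_k\ne0$, the rank $M=PM'$ has the required properties. ∎

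## C Uniform banks

This appendix holds for all $\beta\in(0,1)$. Let $\mu$ be uniform on the unit sphere of an $r$-dimensional subspace, with $r\ge d^c$. Write $z$ for the projection of a patch onto that subspace. By the Funk–Hecke formula,
$$\rho(\langle w,z\rangle)=\sum_{k\ge0}\frac{\xi_k(\|z\|)}{\sqrt{N_k}}\sum_{l\le N_k}Y_{kl}(w)\,Y_{kl}(z/\|z\|),$$
where the $Y_{kl}$ are orthonormal spherical harmonics. The multiplicity $N_k$ increases with $k$, and $N_k\asymp r^k$ for fixed $k$. Parseval's identity and the Lipschitz property give
$$\textstyle\sum_k\xi_k(t)^2\lesssim1+t^2/r,\qquad\sum_k(\xi_k(t)-\xi_k(t'))^2\le(t-t')^2/r .$$
Also $\xi_k(\sqrt r)\to\hat\rho_k$ as $r\to\infty$ (Ghorbani et al., 2021). For the ReLU, $\xi_k\equiv0$ at odd $k\ge3$.

**Lemma 5 (High degrees).** *Fix $k\ge1$ with $\hat\rho_k\ne0$ and $Pr^k\ge nd^c$. Let $J$ be $\{k\}$ or $\{k,k+1,\dots\}$. Let $\Phi_J$ be the component of $\Phi$ with degrees in $J$, and let $\mathbf K_J$ be its Gram matrix on the sample. Then $\|\mathbb E\Phi_J\Phi_J^\top\|\lesssim1/(Pr^k)$, and w.h.p. $cI\preceq\mathbf K_J\preceq CI$.*

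*Proof.* The first claim follows from the expansion. W.h.p. all projected training patches satisfy $|\|z\|-\sqrt r|\le r^{1/4}$, and we condition on these radii. Then $\mathbf K_J=P^{-1}\sum_p\mathbf K_p$ with independent terms. Each $\mathbf K_p$ is the Gram matrix of $n$ independent centered vectors with squared norms in $[c,C]$ and covariances $\preceq Cr^{-k}I$.

Thus $\mathbb E\mathbf K_p$ is diagonal with entries in $[c,C]$. By the second part of (F5), $\|\mathbf K_p\|\lesssim nr^{-k}+\log n\le Pd^{-c'}$ except with probability $n^{-10}$. Truncating to this event changes the mean by $o(1)$, and the first part of (F5) concludes. ∎

**Proof of Theorem 1(b).** Let $(r,j)$ attain $V$. Since $r^{-g/2}\le V\le q^{-g/3}$, we have $r\ge q^{2/3}$, and $j$ is bounded. Round $r$ up and put $L=gj$. Then $Pr^L\lesssim Vn$ and $n\lesssim VPr^{L+g}$.

With $J=\{k\ge L+g\}$, the Gram matrix splits as $\mathbf K=\mathbf K_{\le L}+\mathbf K_J\succeq cI$. The interpolator has $b=0$ and $\lambda=\mathbf K^{-1}y$, so $\|a\|,\|\lambda\|\lesssim\sqrt n$ w.h.p. Split $f=f_{\le L}+f_J$ in the same way. Lemma 5 gives $\|f_J\|_{L^2}^2\lesssim n/(Pr^{L+g})\lesssim V$.

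The training values of $f_{\le L}$ are $\mathbf K_{\le L}\mathbf K^{-1}y=(I-\mathbf K_J\mathbf K^{-1})y$. This matrix has bounded norm and rank $\lesssim Pr^L$, and it is independent of $y=\epsilon$. Hence $\frac1n\sum_if_{\le L}(x_i)^2\lesssim V$ w.h.p.

It remains to pass to $L^2$. The function $f_{\le L}$ lies in the span of the orthogonal functions $1$, $\xi_0(\|z^{(p)}\|)-\mathbb E\xi_0$ and $\xi_k(\|z^{(p)}\|)Y_{kl}(z^{(p)}/\|z^{(p)}\|)$, for $1\le k\le L$ with $\hat\rho_k\neq0$. The last functions have norm $\gtrsim1$. Moreover, $\mathrm{Cov}(\xi_0(\|z\|),\|z\|^2)=\sqrt2\,\hat\rho_2$ implies $\mathrm{Var}\,\xi_0\ge\hat\rho_2^2/r$.

After normalization, the squares of all these functions sum to at most $Cr^L\sum_p(1+\|z^{(p)}\|^2/r)$. This is $\lesssim Vn$ outside an event of exponentially small probability. After truncation, (F5) shows that w.h.p. the squared $L^2$ norm on the span is at most a constant times the squared empirical norm. ∎

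**Global minimizers belong to $\mathcal F_A$.** Let $(\mu,a,b)$ interpolate with the least possible norm $R=\|a\|$. Since $\mathbf K\succeq cI$ for the bank above, $R\lesssim\|y\|$. Reweighting banks shows that $R$ is also the least value of $\int\|a(w)\|d\mu$, which is a seminorm of $y$. The Hahn–Banach theorem gives $\lambda$ with $\langle\lambda,y\rangle=R$, $\sum_i\lambda_i=0$ and $\|\sum_i\lambda_i\phi_w(x_i)\|\le1$ for all $w$. Equality in
$$R=\int\Big\langle a(w),\sum_i\lambda_i\phi_w(x_i)\Big\rangle d\mu\le\|a\|$$
forces $a=R\sum_i\lambda_i\Phi_i$. Finally, $\lambda^\top\mathbf K\lambda\le1$ gives $\|\lambda\|\lesssim1$.

## D Proof of Theorem 2

### D.1 The floor for $\beta<1/2$

Near the threshold we can afford only $m=\nu\log^Cn$ sampled filters, and the $L^2$ error in (4) then exceeds the floor. We replace the risk by a test that survives such coarse sampling.

Let $h_k(z)$ be the normalized Hermite tensor. It is symmetric and satisfies $\langle w^{\otimes k},h_k(z)\rangle=\mathrm{He}_k(\langle w,z\rangle)/\sqrt{k!}$ for unit $w$. Fix $k\in\{g,2g,\dots,K\}$ and a projector $\Pi$ of rank at most $D_0$ whose range consists of symmetric $(k-g)$-tensors. With $\tilde\Pi=\Pi\otimes I^{\otimes g}$, define a linear operator on $L^2$ by
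$$(Tf)(x)=\hat\rho_k^{-1}\sum_p\big\langle\mathbb E_{\tilde x}[f(\tilde x)h_k(\tilde x^{(p)})],\ \tilde\Pi h_k(x^{(p)})\big\rangle .$$
Let $\pi_w(z)=\langle\tilde\Pi w^{\otimes k},h_k(z)\rangle$, which is centered with variance at most one. For a network, $Tf(x)=\langle a,\Psi(x)\rangle$, where $\Psi(x)$ is the function $w\mapsto P^{-1/2}(\pi_w(x^{(p)}))_p$. Put
$$\mathrm{Test}(f)=\tfrac1n\textstyle\sum_i\min\{1,|T(f-f^\star)(x_i)|\},\qquad B=\log^{2K}n,\qquad m=\lceil\nu B^4\rceil .$$

**Lemma 6 (Low risk passes the test).** *Fix $\zeta\in(0,1)$. Let $Z$ be the supremum of $\mathbb E_{\mu'}\mathrm{Test}(f')$ over all networks $f$, minimal or not, with bank on $\mathcal N$, $\|a\|\le2A\sqrt n$ and $\mathrm{Risk}(f)\le\zeta^2q^{-g}$. For large $d$, we have $\Pr(Z>C\zeta)\le e^{-2\zeta^2n}$.*

*Proof.* This class of networks does not depend on the data, and changing one input changes $Z$ by at most $1/n$. By McDiarmid's inequality, it suffices to prove $\mathbb EZ\lesssim\zeta+o(1)$. We bound the contributions of $f-f^\star$ and $f'-f$ separately.

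*The term $f-f^\star$.* By Bessel's inequality, $T(f-f^\star)$ is a linear function of $(\tilde\Pi h_k(x^{(p)}))_p$ whose coefficient norm and $L^2$ norm are both $\lesssim\zeta q^{-g/2}$. This feature vector has expected squared norm at most $PD_0q^g\le nq^g$. Symmetrization and contraction bound the expected contribution by $C\zeta q^{-g/2}(1+2q^{g/2})\lesssim\zeta$.

*The term $f'-f$.* We first bound $\pi_w$ pointwise. Let $\chi_l=\langle t_l,h_{k-g}\rangle$ for an orthonormal basis $(t_l)$ of the range of $\Pi$, and set
$$F^2=\textstyle\sum_l\big(\chi_l^2+\|\nabla\chi_l\|^2+\|\nabla^2\chi_l\|_F^2\big).$$
Then $\mathbb EF^2\lesssim D_0$. The Hermite recursion reads
$$\langle t\otimes w,h_{i+1}\rangle=(i+1)^{-1/2}(\langle w,z\rangle-\partial_w)\langle t,h_i\rangle .$$
Applying it $g\le2$ times, starting from $t=\Pi w^{\otimes(k-g)}$, gives $|\pi_w(z)|\lesssim(1+\langle w,z\rangle^2)F(z)$.

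Split the $n\times P$ matrix $(\pi_w(x_i^{(p)}))$ into $U_w+U'_w$, where $U'_w$ holds the entries exceeding $B$ in absolute value. By (F4), an entry exceeds $B$ with probability at most $Ce^{-c\log^4n}$. The following hold w.h.p., simultaneously for all $w\in\mathcal N$.

1. $\|U_w\|\lesssim B\sqrt n$, by (F1). Its entries are independent, are bounded by $B$, and have means of size at most $n^{-10}$.
2. $U'_w$ has fewer than $q$ nonzero entries, since $|\mathcal N|(CnPe^{-c\log^4n})^q\to0$.
3. $F\le B\sqrt{D_0}$ on all training patches, by (F4).
4. Any $q$ training patches form a matrix of squared norm $\lesssim q\log n$, by (F1) and a union bound.

By items 2–4, the absolute entries of $U'_w$ sum to $\lesssim B\sqrt{D_0}\,q\log n$. We bound the sampling error of $U_wa(w)$ by its variance, and that of $U'_wa(w)$ by twice its mean $\ell_1$ norm:
$$\mathbb E_{\mu'}\frac1n\sum_i|T(f'-f)(x_i)|\lesssim\frac{\|a\|}{n\sqrt P}\Big(\frac{nB}{\sqrt m}+B\sqrt{D_0}\,q\log n\Big)\lesssim B\sqrt{\frac\nu m}+\frac{Bq\log n}P .$$
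This tends to zero because $\beta<1/2$. ∎

**Lemma 7 (Fitting noise fails the test).** *There is a constant $\theta>0$ with the following property. Fix $k$, $\Pi$ and a finitely supported bank such that*
$$\mathrm{tr}(\Pi Q_{k-g})\ge1-u_k(D_0)+\tau/(2K).\tag5$$
*The probability that $\mathcal G$ holds and some network with this bank and a minimal readout has $\mathrm{Train}\le\theta^2$ and $\mathrm{Test}\le\theta^2$ is at most $2e^{-cn}$.*

*Proof.* We have $\mathbb E\Psi\Phi^\top=\hat\rho_kP^{-1}G_\Pi\otimes I_P$, where $G_\Pi$ has kernel $\langle w^{\otimes k},\tilde\Pi w'^{\otimes k}\rangle$. Here $0\preceq G_\Pi\preceq G_k$ and $\mathrm{tr}\,G_\Pi=\mathrm{tr}(\Pi Q_{k-g})$. Hence (5) gives $t_{D_0}(G_\Pi)\ge\tau/(2K)$. For $i\le N:=PD_0\asymp n$, the projector $\Gamma_i$ has corank below $N$, so
$$\big|\mathbb E[\langle\Psi(x_i),\Gamma_i\Phi_i\rangle\mid x_1,\dots,x_{i-1}]\big|\ge|\hat\rho_k|\,\tau/(2K).$$
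Recall that $\mathbb E\|\Psi\|^2\le1$ and $\mathbb E\|\Phi\|^4\lesssim1$. By Hölder's inequality, half of this bound survives the restriction to regular $x_i$ with $\|\Psi(x_i)\|\le C_1$, for a large constant $C_1$. Let $\Psi_i=\Psi(x_i)\mathbf 1\{\|\Psi(x_i)\|\le C_1\}$. By (F3), $\sum_{i\le N}|\langle\Psi_i,e_i\rangle|\ge c_1n$ with probability at least $1-e^{-cn}$.

For $I\subset[n]$ with $|I|\le\theta n$, define $\Lambda_Ia=(\langle\Psi_i,a\rangle)_{i\notin I}$ on $\mathcal R$. For small $\theta$, its nuclear norm is at least $\sum_{i\le N,\,i\notin I}|\langle\Psi_i,e_i\rangle|\ge c_1n/2$. Its squared Frobenius norm is at most $C_1^2n$. By Cauchy–Schwarz, at least $c_1^2n/(16C_1^2)$ of its singular values are at least $c_1/4$.

If $\mathrm{Test}\le\theta^2$, then by Markov's inequality the readout lies in one of the sets
$$S_I=\{a\in\mathcal R:\ |\langle a,\Psi(x_i)\rangle-Tf^\star(x_i)|\le\theta\ \text{ for all }i\notin I\}.$$
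These satisfy $\mathrm{diam}(\Lambda_IS_I)\le2\theta\sqrt n$. For small $\theta$, Lemma 3 bounds the probability for each $I$ by $e^{-c_2n}$, with $c_2$ independent of $\theta$. There are at most $(e/\theta)^{\theta n}$ sets $I$, so a small enough $\theta$ completes the proof. ∎

**Proof of Theorem 2(a).** Consider the banks that are empirical measures of $m$ net points. For each of them and each $k$, take the projector onto the top $D_0$ eigenvectors of $Q_{k-g}$ among symmetric tensors. Since
$$m\log|\mathcal N|\lesssim n\,(q/P)\,B^4\log^2n=o(n),$$
w.h.p. none of the exceptional events of Lemmas 1, 6 and 7 occurs for any such bank and any such projector. Here $\zeta$ is a small constant compared with $\theta^2/K$.

Suppose that $f\in\mathcal F_A$ has $\mathrm{Train}\le c$ and $\mathrm{Risk}\le cq^{-g}$ for a small $c$. Round its bank $\mu$ to $\mathcal N$. An empirical measure $\mu''$ of $m$ draws from $\mu$ satisfies $\mathbb E\|Q_j(\mu'')-Q_j(\mu)\|_F^2\le1/m$. Fix one for which these Frobenius errors are $\lesssim m^{-1/2}$ for all $j\le K$, and use its projectors to define the tests.

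By Markov's inequality, (4) and Lemma 6, there is a second sample $\mu'$ with Frobenius errors of the same order whose network $f'$ satisfies
$$\|a\|\le7A\sqrt n,\qquad\mathrm{Train}(f')\le\min\{\tau,\theta^2\},\qquad\mathrm{Test}(f')\le\theta^2\ \text{ for every }k .$$

From now on, $u_k$ and $Q_k$ refer to $\mu'$. Lemma 1 gives $u_K(D_0)>\tau$. As $u_0(D_0)=0$, some $k\in\{g,2g,\dots,K\}$ satisfies $u_k(D_0)-u_{k-g}(D_0)\ge\tau/K$. For the corresponding projector of $\mu''$,
$$\mathrm{tr}(\Pi Q_{k-g})\ge1-u_{k-g}(D_0)-C\sqrt{D_0/m}\ge1-u_k(D_0)+\tau/K-o(1).$$
Thus (5) holds, and $f'$ contradicts Lemma 7. ∎

### D.2 The construction for $\beta>1/2$

We build a harmless interpolator with an unconstrained readout. We then store that readout in the filters, which makes it minimal.

W.h.p. one label lies in $[1/n,\log n/n]$ and another in $[-\log n/n,-1/n]$. Since $f^\star=0$, labels are independent of inputs, and we may call these labels $y_1$ and $y_2$. Let $E\subset\mathbb R^q$ be the span of the $2P$ patches of $x_1$ and $x_2$. By (F1), w.h.p. these patches form a matrix with least singular value at least $\sqrt q/2$, and every training patch matrix has norm at most $3\sqrt q$.

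**An unconstrained interpolator.** Let $\mu$ be uniform on the unit sphere of $E^\perp$, a space of dimension $r=q-2P\ge q/2$. Fix an even $k$ with $Pr^k\ge n^3$. Apply Lemma 5 with $J=\{k\}$ to the samples $i\ge3$. For $t\in\mathbb R^{n-2}$ within distance one of $\bar y=(y_i)_{i\ge3}$, put
$$a=\textstyle\sum_{i\ge3}(\mathbf K_J^{-1}t)_i\,\Phi_J(x_i).$$
The network $(\mu,a,0)$ takes the values $t$ on these samples. It has $\|a\|^2\asymp n$ and squared $L^2$ norm $\lesssim n^{-2}$.

Each coordinate of $a$ is a centered spherical polynomial of degree $k$. By (F4), the coordinatewise positive and negative parts in $a=a^+-a^-$ satisfy $\|a^\pm\|^2\asymp n$.

**Storing the readout.** Let $\delta_1=y_1/\|a^+\|^2$ and $\delta_2=-y_2/\|a^-\|^2$. Replace each filter $w$ by $w+u(w)$, where $u(w)\in E$ solves
$$\langle u(w),x_1^{(p)}\rangle=\sqrt P\,\delta_1a_p^+(w),\qquad\langle u(w),x_2^{(p)}\rangle=\sqrt P\,\delta_2a_p^-(w),\qquad p\le P .$$
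Then $\phi_{w+u(w)}(x_1)=\delta_1a^+(w)$ and $\phi_{w+u(w)}(x_2)=\delta_2a^-(w)$. The new network therefore fits $y_1$ and $y_2$ exactly, and
$$a(w)=\delta_1^{-1}\phi_{w+u(w)}(x_1)-\delta_2^{-1}\phi_{w+u(w)}(x_2),\qquad\delta_1^{-1},\delta_2^{-1}\lesssim n^2.\tag6$$
Also $\int\|u\|^2d\mu\lesssim(P/q)\,n^{-3}\log^2n$. By Cauchy–Schwarz, the replacement changes the network by $\lesssim\log n/n$, both in $L^2$ and at every training input. Its risk is thus $\lesssim n^{-2}\log^2n$.

**Exact interpolation.** The new values on the samples $i\ge3$ are $t+e(t)$, where $e$ is continuous and $\|e(t)\|\lesssim\log n/\sqrt n\le1$. By Brouwer's theorem, $t\mapsto\bar y-e(t)$ has a fixed point in the unit ball around $\bar y$. At this fixed point, the network interpolates all $n$ labels.

Finally, normalize the filters and reweight the bank by $\|w+u(w)\|^2/s$, where $s=\int\|w+u\|^2d\mu\le2$. By homogeneity of the ReLU, multiplying the coefficients in (6) by $s$ represents the same function with a minimal readout of norm $\sqrt s\,\|a\|$. Hence the network lies in $\mathcal F_A$. ∎

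**Remark 2.** The unconstrained interpolator can be built on the full sphere, with all $n$ samples, for every $\beta$. So the minimal readout assumption cannot be dropped from Theorems 1(a) and 2(a).
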